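# Clustering versus Random Partitioning in Multilevel Subset Selection: Exact Ratios at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Large systems choose $k$ relevant and diverse items by splitting the data, selecting inside each part, and selecting again from the survivors. DGDS splits at random. MUSS splits by clustering, and its authors propose deeper hierarchies of clusters as a next step. We study what these two designs can achieve in the worst case, over all algorithms with small messages.

On a hierarchy of clusters of depth $h$, the optimal approximation ratio is $2h+1$ in general metrics and $\sqrt{1+hk/(k-1)}$ in Euclidean space. The lower bounds hold for randomized algorithms that send arbitrary bit strings, and they show that clustering is as bad as an adversarial partition. A random partition removes the dependence on depth. On every tree, messages of size $n^{o(1)}$ give ratio $2+\varepsilon$ in general metrics, which is optimal, and $\sqrt2+\varepsilon$ in Euclidean space. Thus a random partition at any depth admits a better guarantee than clustering at depth one.

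## 1 Introduction

**Relevant and diverse subset selection** asks for $k$ items with high total relevance and large pairwise distances. It is a basic step in recommendation and retrieval. On large catalogs it is carried out in levels, with each node of a tree passing a small summary to its parent.

**Challenges** come from the fact that a node must discard items without seeing the rest of the data. An item that looks ordinary in its own part may be unusually far from all other parts, and this mistake can recur at every level.

**Existing approaches** mostly analyze one level of summarization. For random partitions, Ghadiri and Schmidt (2019) prove ratio 31 for DGDS. Nguyen and Kan (2025) state ratio 16 for additive relevance and introduce MUSS, which uses clusters instead. The guarantee for MUSS has an additive error proportional to the cluster radius. For arbitrary partitions, the coresets of Aghamolaei et al. (2015) lose a factor $6+\varepsilon$, and applying this bound at $h$ levels gives $(6+\varepsilon)^h$. Appendix A discusses further work.

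**In this work**, we ask *whether clustering allows better multilevel selection than random partitioning, and what each extra level costs*. Our contributions are as follows.

- We find the optimal ratio for hierarchies of clusters, for every $k$ and every depth (Theorems 4 and 6). The loss is additive in the depth for general metrics and Pythagorean for Euclidean space.
- We find the trade-off between message size and ratio when the depth is unrestricted (Corollary 7). Every constant ratio requires messages of polynomial size.
- We show that under a random partition, any tree can simulate any one-pass procedure that stores few items (Lemma 9). Together with a new procedure of this kind, this gives ratios independent of the depth (Theorem 10).

**Table 1.** Best achievable ratios with small messages, up to a factor $1\pm\varepsilon$. Here $\kappa=k/(k-1)$.

| Partition | General metric | Euclidean, any dimension |
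|---|---|---|
| Clustering or arbitrary, depth $h$ | $2h+1$ | $\sqrt{1+\kappa h}$ |
| Random, any depth | $2$ | between $\sqrt\kappa$ and $\sqrt2$ |

## 2 Multilevel Subset Selection

### 2.1 Problem Formulation

Let $\mathcal U$ be a set of $n$ items with a metric $d$ and a relevance function $q\ge0$. Given $k\ge2$ and $0\le\lambda<1$, we maximize
$$F(S)=\lambda\sum_{u\in S}q(u)+(1-\lambda)\sum_{u,v\in S}d(u,v),\qquad |S|=k.$$
Following Gollapudi and Sharma (2009), we fold relevance into the distance. Put
$$w(u)=\frac{\lambda q(u)}{2(1-\lambda)(k-1)},\qquad \rho(u,v)=d(u,v)+w(u)+w(v)\ \ (u\ne v),\qquad\rho(u,u)=0.$$
Then $\rho$ is a metric, and $F(S)$ is a fixed multiple of $f(S)$, the average of $\rho$ over pairs of distinct items of $S$. Let $\mathcal O$ be an optimal set and $\mathrm{OPT}=f(\mathcal O)$. For sets, $\rho(x,B)$ and $\rho(B,B')$ denote *mean* distances. The Euclidean norm is $|\cdot|$. Throughout, $1/\varepsilon\ge10$ is an integer.

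A **protocol** runs on a rooted tree whose leaves hold a partition of $\mathcal U$. Every non-root node sends one message to its parent, computed from its own items or from its children's messages. The root outputs the identifiers of a $k$-set $S$. The protocol has **ratio** $\alpha$ if $\mathbb E f(S)\ge \mathrm{OPT}/\alpha$ on every input. The **depth** $h$ is the largest number of edges from a leaf to the root. Both DGDS and MUSS can be run as protocols of depth one.

In a normed space, the centroid of a node is the mean of the items below it. Regard each item as a child of its leaf. We call the tree a **clustering** if the centroid of every child is strictly closer to its parent's centroid than to any other centroid at the parent's depth. In Euclidean space this is the fixed-point condition of K-means, imposed at every level. In a **random partition**, each item goes to an independent uniformly random leaf.

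Upper bounds count *records*. A record is an item, possibly accompanied by one vector and two numbers. Lower bounds count bits and allow shared randomness and unlimited computation. We write
$$\alpha_h=2h+1\ \text{ for general metrics},\qquad \alpha_h=\sqrt{1+\kappa h}\ \text{ for Euclidean space}.$$

### 2.2 Multilevel Selection

**Algorithm 1 (any metric, any partition).** A node with at most $k$ items forwards them all. Any other node runs single-swap local search for $f$ and sends the resulting $k$-set. It starts from the best $k$-item message it received, or from any $k$-set if there is none. The root outputs the best $k$-set among the items it receives.

**Algorithm 2 (Euclidean, any partition).** Nodes send *proxies* $(c,v,\omega,Y)$, consisting of a center, a variance, a relevance and a random item. Item $u$ starts as $(u,0,w(u),u)$. The distance between distinct proxies is
$$\tilde\rho=\sqrt{|c-c'|^2+v+v'}+\omega+\omega'.$$
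Put $\eta=(\varepsilon/100)^2$, $m=1/\eta$ and $\delta=\varepsilon/(40h)$. A node with at most $k+3$ proxies forwards them all. Any other node takes three steps.

*Step 1.* Remove and forward the $\tilde\rho$-farthest remaining pair, $\lceil k/2\rceil$ times. Let $\Delta$ be the distance of the last pair, rounded up to a power of two if it is positive.

*Step 2.* Put the remaining proxies into buckets by rounding $v$ down to a multiple $v_0$ of $(\delta\Delta)^2$, and $\omega$ down to a multiple $\omega_0$ of $\delta\Delta$. If $\Delta=0$, use one bucket. For each bucket $B$, call $\mathrm{Cover}(B,o,\Delta)$, where $o$ is any center in $B$.

*Step 3.* In a call $\mathrm{Cover}(B,o,R)$, all centers lie within $R$ of $o$. If $R\le\delta\Delta$, forward $\min(k,|B|)$ proxies of $B$ and stop. Otherwise, build disjoint *frames* greedily, one after another. A frame is a set of $m$ proxies with
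$$|c_a-o|^2\ge(1-\eta)R^2,\qquad\langle c_a-o,c_b-o\rangle\le\eta R^2\quad(a\ne b).$$

- If $k$ frames are completed, discard $B$ and send one new proxy per frame. Its center is the mean of the frame's centers, its variance is $v_0+(1-35\sqrt\eta)R^2$, and its relevance is $\omega_0$. Its item is that of a uniformly random member of the frame.
- Otherwise, some partial frame cannot be extended. Forward the members of the completed frames. Distribute the rest of $B$ among the balls of radius $(1-\eta^2/2)R$ centered at $o$ and at $o+\eta(c_a-o)$, for $a$ in the partial frame. Recurse on each ball.

The root finds $k$ proxies whose average $\tilde\rho$ is within a factor $1-\varepsilon$ of the best possible, and outputs their items.

**Buffering.** The following standard device replaces any tree by a shallow virtual tree. A single item is a *packet* of rank 0. Whenever a node holds $M$ packets of rank $j$, it merges the first $M$ into one packet of rank $j+1$. It then forwards all its packets. A packet of rank $j$ accounts for $M^j$ items, so no rank exceeds $\log_M n$.

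**Algorithm 3 (random partition).** The algorithm is built on a *filter*, which reads items one at a time and either stores or ignores each. Ignoring an item leaves the state unchanged. An item that is already stored is always ignored.

*The filter.* The filter is given a scale $\tau$, which we take as the unit of length. It stores items in *batches*, and a batch is *closed* once it has $K=k/\varepsilon$ items. The first $K$ items form a batch $B_0$. A later item $x$ is *remote* if $\rho(x,B_0)>1$, and remote items share one batch of their own.

Every other item $x$ has a *type* in each *generation* $j=1,\dots,\varepsilon^{-7}$. There is one batch for each generation and type. The type consists of:

1. the list of currently closed batches of generations $1,\dots,j-1$;
2. the number $\lfloor\rho(x,B)/\varepsilon\rfloor$ for each listed batch $B$;
3. in the Euclidean case only, the grid cell of diameter $\varepsilon$ that contains $(\Pi_jx,\,|x-\Pi_jx|,\,w(x))$.

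In item 3, the origin is the centroid of $B_0$. The map $\Pi_j$ is the orthogonal projection onto the span of all eigenvectors with eigenvalue at least $\varepsilon^4$ of the matrices $\mathbb E_{y\in B}\,yy^\top$, for listed $B$. The grid is fixed by the list. The filter adds $x$ to each of its batches that is not closed, and ignores $x$ if all are closed.

For a sequence $\sigma$, let $\mathrm{st}(\sigma)$ be the stored subsequence. Let $\mathrm{Cov}(\sigma)$ be the set of items of $\mathcal U$ that would be ignored in at least one state of the run on $\sigma$.

*The merge.* Let $T$ bound the number of items the filter can store. With logarithms in base 2, put
$$t=\lceil 2k\varepsilon^{-1}\log n\rceil,\qquad Z=t^3T,\qquad b=\big\lceil2^{\sqrt{\log n\,\log 2Z}}\big\rceil,\qquad M=tb.$$
Leaves shuffle their items, and all nodes use buffering. Packets are sequences. To merge $M$ packets, concatenate them in $t$ consecutive groups of $b$, obtaining $\Gamma_1,\dots,\Gamma_t$. A packet is *exposed* if it has an item outside $\bigcap_i\mathrm{Cov}(\Gamma_i)$. The new packet is $\mathrm{st}(\Gamma_1)$ followed by the exposed packets. If more than $Z$ packets are exposed, the merge *overflows* and returns $\mathrm{st}(\Gamma_1)$ alone.

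We assume that $\mathrm{OPT}$ is known to lie in a range $[1,\Phi]$, and run one copy for each power of two $\tau\in[4,8\Phi]$. The root outputs the best $k$-set among the items it receives.

**Computational complexity.** Algorithm 2 runs in polynomial time for fixed $\varepsilon$. On grid inputs it transmits only short rationals. In Algorithm 3, only the root's search is exhaustive. Algorithm 1 has a polynomial-time version with ratio $(2+\varepsilon)h+2$ (Appendix B.4).

### 2.3 Theoretical Properties

All proofs are in Appendix B. We begin with arbitrary partitions. The first lemma shows that one level of Algorithm 1 moves a solution only a short way.

**Lemma 1.** *Let $S$ be a locally optimal $k$-subset of $P$, and let $X\subseteq P$ with $|X|\le k$. There is an injection $\pi:X\to S$ with $\sum_{x\in X}\rho(x,\pi(x))\le|X|f(S)$.*

In Algorithm 2, each move of a center is paid for by a gain in variance.

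**Lemma 2.** *Put $\xi=\varepsilon\,\mathrm{OPT}/(10h)$. Algorithm 2 has the following properties.*

*(a) Any $k$ proxies held by a node carry $k$ distinct items. The expected $f$-value of these items is at least the average $\tilde\rho$ of the proxies.*

*(b) A message has at most $k(h/\varepsilon)^{O(\varepsilon^{-4}\log(1/\varepsilon))}$ proxies.*

*(c) If a node does not forward a proxy $(c,v,\omega,Y)$, then it sends $k$ proxies each of which satisfies, for some $r\ge0$,*
$$|c-c'|\le(1+\varepsilon)r+2\xi,\qquad v'\ge v+r^2-\xi^2,\qquad\omega'\ge\omega-\xi.$$

**Lemma 3.** *Let $a\ge0$, and let $x_i=c_i+au_i$ with $|u_i|^2\le v_i$ for $i=1,\dots,k$. Then*
$$\sum_{i\ne j}|x_i-x_j|\le\sqrt{1+\kappa a^2}\,\sum_{i\ne j}\sqrt{|c_i-c_j|^2+v_i+v_j}.$$

**Theorem 4.** *Consider any tree of depth $h$ and any partition. In any metric, Algorithm 1 has ratio $2h+1$ with $k$ records per message. In Euclidean space of any dimension, Algorithm 2 has ratio $(1+O(\varepsilon))\sqrt{1+\kappa h}$ with $k(2h)^{O_\varepsilon(1)}$ records per message.*

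The matching lower bound uses a standard fact from one-way communication. Here TV denotes total variation distance.

**Lemma 5.** *Let $B_1,\dots,B_N$ be i.i.d., and let $g(B_1)$ have law $\nu$. Let $\mathsf M$ be a function of $B_1,\dots,B_N$ with at most $s\ge1$ bits. For independent $J$ uniform on $[N]$ and $g^*\sim\nu$,*
$$\mathbb E\ \mathrm{TV}\big(\mathrm{Law}(\mathsf M\mid g(B_J)=g^*),\ \mathrm{Law}(\mathsf M)\big)\le\sqrt{s/N}.$$

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $k\ge2$, $h,s\ge1$, $N\ge(kh/\varepsilon)^Cs$ and $n=kN^h$. There is a tree of depth $h$ on which every protocol with $s$-bit messages has ratio at least $(1-\varepsilon)\alpha_h$ on $n$ items.*

*This holds in Euclidean space, and for $\alpha_h=2h+1$ in a fixed normed space. It holds even if $q\equiv0$, the tree is promised to be a clustering, and each item has $\mathrm{poly}(k,h,1/\varepsilon,\log n)$ bits.*

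**Corollary 7.** *Fix $k$, and consider protocols that must work on every tree and every partition.*

*(a) With $n^\beta$ records per message, where $\frac1{h+1}<\beta<\frac1h$, the optimal ratio is $\alpha_h$ up to a factor $1\pm\varepsilon$.*

*(b) With $\log^cn$ records per message, for any large enough constant $c$, the optimal ratio is $\Theta(\log n/\log\log n)$ in general metrics and $\Theta(\sqrt{\log n/\log\log n})$ in Euclidean space.*

*The lower bounds hold for infinitely many $n$, for records of polylogarithmic bit length, and for clusterings.*

We now turn to random partitions.

**Lemma 8.** *The filter stores at most $T=C(\varepsilon)k$ items of any sequence $\sigma$. Suppose $4\,\mathrm{OPT}\le\tau<8\,\mathrm{OPT}$ and $\mathcal O\subseteq\mathrm{Cov}(\sigma)$. Then $\mathrm{st}(\sigma)$ contains a $k$-set of value at least $(\frac12-O(\varepsilon))\mathrm{OPT}$. In Euclidean space it contains one of value at least $(\frac1{\sqrt2}-O(\varepsilon))\mathrm{OPT}$.*

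**Lemma 9.** *Run Algorithm 3 with one scale on any tree, under a random partition. Let $\sigma$ concatenate the root's packets, starting with one of maximum rank. Then $\Pr[\mathcal O\subseteq\mathrm{Cov}(\sigma)]\ge1-\varepsilon$.*

**Theorem 10.** *Suppose the partition is random.*

*(a) On every tree, Algorithm 3 has ratio $2+O(\varepsilon)$ in any metric and $\sqrt2+O(\varepsilon)$ in Euclidean space. The number of records per message is*
$$2^{O_\varepsilon(\sqrt{\log n\,\log(k\log n)})}\log 2\Phi,$$
*which is $n^{o(1)}$ whenever $k$ and $\log\Phi$ are $n^{o(1)}$.*

*(b) Fix $k$ and $\varepsilon$. Already at depth one, protocols with $o(n)$-bit messages have ratio at least $2-O(\varepsilon)$ in general metrics and $\sqrt\kappa-O(\varepsilon)$ in Euclidean space.*

### 2.4 Discussion

**Why the partition matters.** A cluster cannot tell which direction points away from the rest of the data. Our hard instance hides the same outward direction at every level, so the errors line up. Under a random partition, nodes see statistically similar data and can use similar reference sets. Each pair of optimal items then loses distance once, and at only one endpoint.

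**Theory-driven design.** MUSS treats clusters as items and compares their centroids. Theorem 4 suggests comparing them by $\sqrt{|c-c'|^2+v+v'}$, which credits a cluster for spread in many directions. The lower bound is a worst-case statement and does not contradict the empirical gains reported for MUSS.

**Streaming versus merging.** For $k=2$, keeping the first item and the item farthest from it gives ratio 2 on a stream. By Corollary 7, no mergeable summary of subpolynomial size achieves any constant ratio for the same problem.

**Limitations.** Messages in our model travel only upward, so schemes that broadcast global information are not covered. The dependence on $\varepsilon$ in Algorithms 2 and 3 is impractical; in particular, $C(\varepsilon)$ is of tower type. For random partitions in Euclidean space, our bounds meet only at $k=2$.

## 3 Conclusion

We determined the worst-case cost of every level in a hierarchy of clusters, and showed that a random partition avoids this cost. Two questions remain open. One is the exact Euclidean ratio under random partitions for $k\ge3$. The other is whether Theorem 10(a) holds with $\mathrm{poly}(k,1/\varepsilon,\log n)$ records per message.

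## Appendix A: Related Work

### A.1 Relevant and Diverse Selection

On one machine, greedy algorithms give ratio 2 in any metric (Hassin et al., 1997; Borodin et al., 2017). Step 1 of Algorithm 2 is the farthest-pair rule of Hassin et al. We use the following result of Cevallos et al. (2017, Theorem 1): for distances of negative type, a $k$-set with at least $1-5/k$ times the optimal sum of distances can be found in polynomial time.

### A.2 Distributed Selection

**Composable coresets** for diversity were introduced by Indyk et al. (2014). Aghamolaei et al. (2015) obtained the factor $6+\varepsilon$ by local search, and a lower bound of 3 for summaries that are subsets. Algorithm 1 is their rule with a warm start and a sharper analysis. Ceccarello et al. (2017) obtain $1+\varepsilon$ with size exponential in the doubling dimension.

**Random partitions** were analyzed for submodular functions by Mirrokni and Zadimoghaddam (2015) and Barbosa et al. (2015). For diversity at depth one, Abbasi Zadeh et al. (2017) obtained ratio 4, and Epasto et al. (2019) approach ratio 2 asymptotically. Lemma 9 combines the exchangeability idea of this line of work with a sampling argument in the style of Clarkson (1995). Buffering is the usual merge-and-reduce device; see Agarwal et al. (2013).

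**Lower bounds.** Feldman et al. (2006) separate streaming from merging using a promise problem built from indexing. Agarwal and Sharathkumar (2015) hide one direction among nearly orthogonal vectors. Our hard instance nests this idea across $h$ levels and conceals the origin by a random translation. Khanna et al. (2025) and Padaki et al. (2026) prove space bounds $n^{\Omega(1/c)}$ and $n^{\tilde\Omega(1/c^2)}$ for $c$-approximate metric and Euclidean diameter, respectively. Those bounds concern streams with deletions and do not apply to general mergeable summaries.

## Appendix B: Proofs of Lemmas and Theorems

### B.1 Proof of Lemma 1

For $x\in P\setminus S$ and $s\in S$, local optimality gives
$$\sum_{y\in S\setminus\{s\}}\rho(x,y)\le\sum_{y\in S\setminus\{s\}}\rho(s,y).$$
Summing over $s$ yields $\sum_{y\in S}\rho(x,y)\le kf(S)$.

Let $a=|X\cap S|$. We may assume $a<k$. Fix $X\cap S$ pointwise, and map $X\setminus S$ into $S\setminus X$ by a uniformly random injection. The expected cost is at most $\frac{|X|-a}{k-a}\,kf(S)\le|X|f(S)$. ∎

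### B.2 Proof of Lemma 2

**Frames.** Consider a frame with mean center $c$, and put $r^2=(1-35\sqrt\eta)R^2$. We claim that for all $z$ and all $\zeta\ge0$,
$$|c-o|^2\le2\eta R^2,\qquad\frac1m\sum_a\sqrt{|c_a-z|^2+\zeta}\ge\sqrt{|c-z|^2+r^2+\zeta}.\tag{1}$$

Normalize $o=0$ and $R=1$, and let $G_{ab}=\langle c_a,c_b\rangle$. Over all $m^2$ pairs, the mean positive part of $G_{ab}$ is at most $1/m+\eta=2\eta$. The mean of $G_{ab}$ is $|c|^2\ge0$. Hence $|c|^2\le2\eta$, and the means of $|G_{ab}|$ and $G_{ab}^2$ are at most $4\eta$.

Let $p$ be a uniformly random center of the frame. The squared Frobenius norm of $\mathbb E\,pp^\top$ is the mean of $G_{ab}^2$, so $\mathbb E\langle p,z\rangle^2\le2\sqrt\eta\,|z|^2$. For $X=|p-z|^2+\zeta$, we have $\mathbb EX\ge|c-z|^2+\zeta+1-3\eta$. Also,
$$\operatorname{Var}X\le2\eta^2+16\sqrt\eta\,|z|^2\le2\eta^2+64\eta^{3/2}+32\sqrt\eta\,|c-z|^2\le32\sqrt\eta\ \mathbb EX.$$
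Since $\operatorname{Var}\sqrt X\le\mathbb E(\sqrt X-\sqrt{\mathbb EX})^2\le\operatorname{Var}X/\mathbb EX$, we get $(\mathbb E\sqrt X)^2\ge\mathbb EX-32\sqrt\eta$. This proves (1).

**Part (a).** All decisions depend only on the triples $(c,v,\omega)$, which are deterministic. Proxies held by one node are built from disjoint sets of items with independent coins. Their items are therefore distinct and independent.

Every proxy satisfies, for all $z$ and $\zeta\ge0$,
$$\mathbb Ew(Y)\ge\omega,\qquad\mathbb E\sqrt{|Y-z|^2+\zeta}\ge\sqrt{|c-z|^2+v+\zeta}.\tag{2}$$
This is immediate for initial proxies. For a new proxy, apply (2) to each member of the frame, and then apply (1) with $\zeta+v_0$ in place of $\zeta$. Using (2) twice,
$$\mathbb E|Y-Y'|\ge\mathbb E\sqrt{|c-Y'|^2+v}\ge\sqrt{|c-c'|^2+v+v'}.$$
Part (a) follows.

**Part (b).** At least two proxies remain after Step 1, and their pairwise distances are at most $\Delta$. So their centers are within $\Delta$ of each other, and $\sqrt v,\omega\le\Delta$. There are $O(\delta^{-3})$ buckets.

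Suppose a partial frame cannot be extended. Every center $c$ outside the completed frames then satisfies either $|c-o|^2<(1-\eta)R^2$, or $\langle c-o,c_a-o\rangle>\eta R^2$ for some member $a$ of the partial frame. In the second case,
$$|c-o-\eta(c_a-o)|^2\le(1-\eta^2)R^2.$$
So the balls in Step 3, of which there are at most $m$, contain all these centers. The recursion has depth $O(\eta^{-2}\log(1/\delta))$, and each call sends at most $km$ proxies itself. This gives (b).

**Part (c).** Give each proxy its own new coordinate, with value $\sqrt v$. The square root in $\tilde\rho$ is the Euclidean distance between these lifted centers. Hence $\tilde\rho$ satisfies the triangle inequality and is of negative type.

Let $\Delta_0$ be the value of $\Delta$ before rounding. Each pair removed in Step 1 has distance at least $\Delta_0$. The four distances between two such pairs sum to at least $2\Delta_0$. The removed proxies thus have average distance at least $\Delta_0/2$, and so do some $k$ of them. By (a), $\Delta\le2\Delta_0\le4\,\mathrm{OPT}$, so $\delta\Delta\le\xi$.

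If a proxy is discarded in a call with $R\le\delta\Delta$, the $k$ forwarded proxies satisfy (c) with $r=0$. Otherwise it is discarded in favor of $k$ new proxies. By (1), each of these has
$$|c-c'|\le(1+\sqrt{2\eta})R\le(1+\varepsilon)r.$$
The bounds on $v'$ and $\omega'$ follow from the bucket widths. ∎

### B.3 Proof of Lemma 3

By continuity, assume all $v_i>0$. Put $D_{ij}=\sqrt{v_i+v_j}$ and $W=\sum_{i\ne j}D_{ij}$. Concavity gives $D_{ij}\ge(D_{ii}+D_{jj})/2$, and hence $\sum_{i,j}D_{ij}\le\kappa W$.

The matrix $(1/D_{ij})$ is positive semidefinite, because
$$\frac1{D_{ij}}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-sv_i}e^{-sv_j}\,ds.$$
Therefore
$$\sum_{i,j}\frac{|u_i-u_j|^2}{D_{ij}}\le\sum_{i,j}D_{ij}-2\sum_{i,j}\frac{\langle u_i,u_j\rangle}{D_{ij}}\le\kappa W.$$
By Cauchy–Schwarz, $\sum_{i\ne j}|u_i-u_j|\le\sqrt\kappa\,W$. With $A=\sum_{i\ne j}|c_i-c_j|$, we obtain
$$\sum_{i\ne j}|x_i-x_j|\le A+a\sqrt\kappa\,W\le\sqrt{1+\kappa a^2}\,\sqrt{A^2+W^2}.$$
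The triangle inequality in the plane gives $\sqrt{A^2+W^2}\le\sum_{i\ne j}\sqrt{|c_i-c_j|^2+D_{ij}^2}$. ∎

### B.4 Proof of Theorem 4

**Algorithm 1.** Let $V$ be the value of the output. Because of the warm starts, every local optimum computed in the tree has value at most $V$.

Track $\mathcal O$ upward by applying Lemma 1 at the nodes of depth $h,h-1,\dots,1$. Each stage moves the tracked items by a total of at most $kV$. It therefore lowers their $f$-value by at most $(k-1)kV/\binom k2=2V$. The final tracked set is available at the root, so $V\ge\mathrm{OPT}-2hV$.

For polynomial time, start each search from the better of the warm start and a 2-approximation. Accept only swaps that gain a factor greater than $1+\varepsilon/k$. Lemma 1 then holds with $(1+\varepsilon/2)f(S)$ in place of $f(S)$. Let the root output the better of its best message and a 2-approximation. The same argument gives ratio $(2+\varepsilon)h+2$.

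**Algorithm 2.** Track $\mathcal O=\{x_1,\dots,x_k\}$ upward as $k$ distinct proxies. Forwarded proxies stay fixed. Every other tracked proxy has $k$ candidates by Lemma 2(c), so distinct replacements can be chosen greedily.

Suppose $x_i$ ends at $(c_i,v_i,\omega_i)$ after at most $h$ replacements with parameters $r_1,r_2,\dots$. Then $\sum_\ell r_\ell^2\le v_i+h\xi^2$. By Cauchy–Schwarz,
$$|x_i-c_i|\le(1+\varepsilon)\sqrt{hv_i}+4h\xi,\qquad \omega_i\ge w(x_i)-h\xi.$$
Move each $x_i$ by at most $4h\xi$ and apply Lemma 3 with $a=(1+\varepsilon)\sqrt h$. If $\tilde f$ is the average distance of the tracked proxies, then
$$\mathrm{OPT}\le(1+\varepsilon)\sqrt{1+\kappa h}\ \tilde f+10h\xi,\qquad\text{where }10h\xi=\varepsilon\,\mathrm{OPT}.$$
Since $\tilde\rho$ is of negative type, the root can use the algorithm of Cevallos et al. when $k\ge5/\varepsilon$, and enumeration otherwise. Lemma 2(a) and (b) finish the proof. ∎

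### B.5 Proof of Lemma 5

By independence, $\sum_aI(\mathsf M;g(B_a))\le H(\mathsf M)\le(s+1)\ln2\le2s$. By Pinsker's and Jensen's inequalities, the expectation is at most $\sqrt{\frac1{2N}\sum_aI(\mathsf M;g(B_a))}\le\sqrt{s/N}$. ∎

### B.6 Proof of Theorem 6

Let $\gamma=c\varepsilon^2/h^4$ for a small absolute constant $c$. We may assume $N\ge1/\gamma$. Work in dimension $D=k+\lceil C'\gamma^{-2}\log n\rceil$, for a large constant $C'$. Two independent uniform unit vectors have absolute inner product above $\gamma$ with probability at most $2e^{-D\gamma^2/2}$.

**Labels.** We specify distributions $\nu_1,\dots,\nu_k$ on unit vectors, dependent *hidden labels* $g_i^*\sim\nu_i$, and a number $\theta\in[\frac12,1]$.

- *Euclidean case.* Each $\nu_i$ is uniform on the sphere. The hidden labels form a uniformly rotated regular simplex, so $|g_i^*-g_j^*|^2=2\kappa$. Put $\theta=1/\kappa$.
- *Normed case.* Fix unit vectors $e_{t,i}$, for $t\in[n^3]$ and $i\in[k]$, with pairwise absolute inner products at most $\gamma$. Let $\nu_i$ be uniform on $\{e_{t,i}\}_t$, and let $g_i^*=e_{t^*,i}$ for one uniform index $t^*$. Put $\theta=\frac12$, and use the norm
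$$\|y\|=\max_{t,\ i\ne j}\langle e_{t,i}-e_{t,j},y\rangle+\frac\varepsilon h|y|\ \le\ 3|y|.$$

**The instance.** The non-root nodes are the strings $(i,a_1,\dots,a_j)\in[k]\times[N]^j$ with $0\le j<h$. The items are the strings with $j=h$, and these strings are their identifiers. The nodes $(i)$ are the children of the root. Every other string has its longest proper prefix as its parent.

Choose independent uniform addresses $A_i\in[N]^h$. Each string with $j\ge1$ has a label. The label is $g_i^*$ if the string is a prefix of $(i,A_i)$. Otherwise it is *free*, meaning that it is drawn independently from $\nu_i$.

Let $z$ be uniform on $[-L,L]^D$, where $L=kh^2\sqrt D/\varepsilon$. A string $p$ beginning with $i$ has position
$$x(p)=z+\theta g_i^*+\sum(\text{labels of the prefixes of }p).$$
Items are placed at their positions, rounded to a grid with Euclidean error at most $\gamma$. This gives the stated bit length. Call the items $(i,A_i)$ *planted*. Call $(i,a_1,\dots,a_h)$ *ordinary* if $a_1\ne A_{i,1}$.

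Let $\mathcal G$ be the event that every free label has absolute inner product at most $\gamma$ with every other free label and every hidden label. In the normed case, also require that $t^*$ and the indices $t$ of the free labels are all distinct. There are at most $2n$ labels, so $\Pr[\mathcal G]=1-O(1/n)$.

**The gap.** Assume $\mathcal G$. Before rounding, two planted items differ by $(\theta+h)(g_i^*-g_j^*)$. Two ordinary items differ by $\theta(g_i^*-g_j^*)$, possibly with $i=j$, plus a signed sum of at most $2h$ distinct free labels.

In the Euclidean case, planted distances equal $(\theta+h)\sqrt{2\kappa}$. Squared ordinary distances are at most $2\kappa\theta^2+2h+O(\varepsilon)=2(\theta+h)+O(\varepsilon)$. Up to $1-O(\varepsilon)$, the ratio is at least $\sqrt{\kappa(\theta+h)}=\sqrt{1+\kappa h}$.

In the normed case, planted distances are at least $(2h+1)(1-\gamma)$. In an ordinary difference, the coefficients of $e_{t,i}$ and $e_{t,j}$ differ by at most 1 for all $t,i,j$. So its norm is at most $1+O(\varepsilon)$.

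In both cases, every $k$-set $S$ of ordinary items satisfies
$$f(S)\le(1+O(\varepsilon))\,\mathrm{OPT}/\alpha_h.\tag{3}$$

**The tree is a clustering.** Assume $\mathcal G$. On each level below a node $p$, the labels are at least $N$ nearly orthogonal unit vectors. Their mean has length at most $\sqrt{2\gamma}$. So the centroid of $p$ is within $O(h\sqrt\gamma)$ of $x(p)$.

Let $p'$ be a child of $p$ with label $g$, so that $x(p')-x(p)=g$. Let $p''\ne p$ have the same depth as $p$, and expand $y=x(p')-x(p'')$ in free and hidden labels.

- If $p$ and $p''$ begin with the same $i$, at least three labels remain after removing the common prefix. Copies of $g_i^*$ lie on only one of the two branches, so none cancel.
- If they begin with $i\ne j$, then $g_i^*$ has coefficient at least $\frac12$ and $g_j^*$ has coefficient at most $-\frac12$. Either $g$ is free, or the coefficient of $g_i^*$ is at least $\frac32$. Also $\langle g_i^*,g_j^*\rangle\le\gamma$.

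In both situations $g$ has coefficient at least 1, and $|y|^2\ge\frac32-O(h^2\gamma)$. So $|y|\ge1.2$, while $|g|=1$.

In the normed case, write $g=e_{t,i}$. Every $e_{t,j}$ with $j\ne i$ has a nonpositive coefficient in $y$. Hence $\|y\|\ge1-O(h\gamma)+1.2\,\varepsilon/h$, while $\|g\|\le1+\gamma+\varepsilon/h$. For small $c$, these gaps exceed the centroid errors.

**The root finds only ordinary items.** Fix the protocol's coins, and do not condition on $\mathcal G$. We replace the $kh$ labels on the hidden paths by free labels, one at a time, from the bottom of each path to the top. The offsets $\theta g_i^*$ stay in place.

Consider the step that frees the $j$-th label of path $i$. Let $p=(i,A_{i,1},\dots,A_{i,j-1})$ and $J=A_{i,j}$, and put
$$X=x(p)=z+(\theta+j-1)g_i^*.$$
Let $B_a$ collect the labels of the $a$-th child of $p$ and of its descendants. The message $\mathsf M$ of $p$ is a function of $p$, $X$ and $B_1,\dots,B_N$.

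Let $W$ consist of $z$, all hidden labels, all addresses, and all labels outside $B_1,\dots,B_N$. Its law is the same before and after the step. The output and the addresses are functions of $(W,\mathsf M)$.

After the step, the $B_a$ are i.i.d. and independent of $W$. Before the step, the only difference is that the top label of $B_J$ equals $g_i^*$. So the step changes the law of $(W,\mathsf M)$ by $\mathbb E\,\psi(p,X,J,g_i^*)$ in total variation, where $\psi\in[0,1]$ is the distance appearing in Lemma 5 for fixed $p$ and $X$.

Given $g_i^*$, the law of $X$ is within $h\sqrt D/L$ of the law of $z$. The variables $p,z,J,g_i^*$ are independent. Lemma 5 therefore gives
$$\mathbb E\,\psi\le\sqrt{s/N}+h\sqrt D/L.$$
The total over the $kh$ steps is $O(\varepsilon)$.

After all steps, the output is independent of the addresses. It then contains a non-ordinary item with probability at most $k/N$. On the original distribution, this probability is therefore $O(\varepsilon)$. By (3),
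$$\mathbb E\big[f(S)/\mathrm{OPT}\ \big|\ \mathcal G\big]\le1/\alpha_h+O(\varepsilon).$$
Averaging over the coins, some fixed instance in $\mathcal G$ satisfies the same bound. Since $\alpha_h\le3h$, replacing $\varepsilon$ by a small multiple of $\varepsilon/h$ proves the theorem. ∎

### B.7 Proof of Corollary 7

For the upper bounds, use buffering, with Algorithm 1 or 2 performing the merges. Theorem 4 applies to the virtual tree. For (a), take $M=\lfloor n^{1/(h+1)}\rfloor+1$. Ranks are then at most $h$, and messages have $O(n^{1/(h+1)})$ records. For (b), take $M=\lceil\log n\rceil$ and a constant $\varepsilon$.

For the lower bound in (a), apply Theorem 6 with $N=(n/k)^{1/h}$. For (b), apply it with $N=h^{c'}$, where $c'$ is a sufficiently large constant, and let $h\to\infty$. Then $h=\Theta(\log n/\log\log n)$. ∎

### B.8 Proof of Lemma 8

We use $\tau$ as the unit of length. Non-remote items outside $B_0$ have $w\le1$ and are pairwise within distance 2. In the Euclidean case they also have $|x|\le1$.

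**Size.** Suppose generations $1,\dots,j-1$ contain at most $\ell$ batches. The list in a type of generation $j$ only grows, so it takes at most $\ell+1$ values in a run. Each listed batch contributes one bounded integer, and at most $\varepsilon^{-4}$ dimensions to the range of $\Pi_j$. So the number of types is bounded in terms of $\ell$ and $\varepsilon$. Induction on $j$ gives $T=C(\varepsilon)k$.

Now assume the remaining hypotheses, so that $\frac18<\mathrm{OPT}\le\frac14$. At least $k$ items are stored. Let $V\le\mathrm{OPT}$ be the best value of a stored $k$-set.

**Rounding.** Let $Y_1,\dots,Y_k$ be independent stored items. Suppose each is either fixed, or takes every value with probability at most $1/K$. Suppose also that the fixed ones are distinct. Then
$$V\ge(1-2\varepsilon)\operatorname{avg}_{i\ne j}\mathbb E\rho(Y_i,Y_j).\tag{4}$$
To see this, call $i$ *spoiled* if $Y_i$ equals some other non-fixed $Y_l$. The unspoiled items are distinct, and can be padded to a $k$-set. Given values $Y_i\ne Y_j$, the probability that $i$ or $j$ is spoiled is at most $2k/K=2\varepsilon$. This proves (4).

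The remote batch never closes. Otherwise, draw $\lfloor k/2\rfloor$ of the $Y_i$ from it and the rest from $B_0$. Then (4) gives $V\ge(1-2\varepsilon)/2>\mathrm{OPT}$.

**Replacing one item.** Let $x\in\mathcal O$ be never stored, and fix a state that ignores it. In that state, its batch $B_j$ is closed in every generation $j$. For $j<j'$, the batch $B_j$ is listed in the type of $B_{j'}$.

Fix a *window* of $\varepsilon^{-6}$ consecutive generations. We construct a random item $Y$, drawn from a mixture of the uniform distributions on the window's batches, such that for every item $z$,
$$\mathbb E\rho(Y,z)\ge\begin{cases}\rho(x,z)-V-O(\varepsilon)&\text{in a general metric,}\\ \rho(x,z)/\sqrt2-O(\varepsilon)&\text{in Euclidean space.}\end{cases}\tag{5}$$

*General metric.* Let $r=\min_j\rho(x,B_j)\le2$, over the window. For $j<j'$, all items of $B_{j'}$ have the same type as $x$, so $\rho(B_j,B_{j'})\ge r-\varepsilon$. Spread $k$ random items evenly over the window's batches. At most an $\varepsilon$ fraction of the pairs share a batch, so (4) gives $r\le V+O(\varepsilon)$. Take $Y$ uniform on a batch attaining $r$. The triangle inequality gives (5).

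*Euclidean space.* The ranges of the $\Pi_j$ are nested, and $|x|\le1$. Split the window into $\varepsilon^{-2}$ blocks of $\varepsilon^{-4}$ generations. By Pythagoras, in some block all the points $\Pi_jx$ are within $\varepsilon$ of the first one, which we call $p$. Put $r=|x-p|$.

Choose $j$ uniformly from this block and $Y$ uniformly from $B_j$. Let $\Xi=Y-\Pi_jY$. Equality of types gives
$$|\Pi_jY-p|\le2\varepsilon,\qquad\big||\Xi|-r\big|\le2\varepsilon,\qquad w(Y)\ge w(x)-\varepsilon.$$

Let $(j',Y',\Xi')$ be an independent copy. If $j<j'$, then $\Xi'$ is orthogonal to the range of $\Pi_j$ and to all eigenvectors of $B_j$ with eigenvalue at least $\varepsilon^4$. Hence $\langle\Xi,\Xi'\rangle=\langle Y,\Xi'\rangle$ has conditional mean square at most $\varepsilon^4$. The case $j>j'$ is symmetric, and $\Pr[j=j']=\varepsilon^4$. Therefore
$$\|\mathbb E\,\Xi\Xi^\top\|_F^2=\mathbb E\langle\Xi,\Xi'\rangle^2\le2\varepsilon^4.$$

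For $u=z-p$, this gives $\mathbb E|\langle\Xi,u\rangle|\le2\varepsilon|u|$. The quantities $|\Xi-u|$ and $\sqrt{|\Xi|^2+|u|^2}$ agree if $u=0$, and otherwise differ by at most $2|\langle\Xi,u\rangle|/|u|$. So
$$\mathbb E|Y-z|\ge\sqrt{r^2+|u|^2}-O(\varepsilon)\ge\frac{r+|u|}{\sqrt2}-O(\varepsilon)\ge\frac{|x-z|}{\sqrt2}-O(\varepsilon).$$
Adding the relevance terms proves (5). The event $Y=z$, on which $\rho$ vanishes, costs at most $2/K$.

**Replacing all items.** Order the never-stored items of $\mathcal O$ by the times of their chosen states. Cut this order into $1/\varepsilon$ consecutive groups of size at most $\lceil\varepsilon k\rceil$. Cut the generations into $1/\varepsilon$ consecutive windows, and give the $a$-th window to the $a$-th group. Replace each such $x_i$ by an independent $Y_i$ satisfying (5). For stored $x_i\in\mathcal O$, put $Y_i=x_i$.

Suppose $x_i$ is in an earlier group than $x_l$. Every batch used by $Y_i$ is closed in the state chosen for $x_l$, and belongs to an earlier window. It is therefore listed in the type of every batch used by $Y_l$. Hence
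$$\mathbb E\rho(Y_i,Y_l)\ge\mathbb E\rho(Y_i,x_l)-\varepsilon.$$
This also holds trivially when $x_l$ is stored. So (5) with $z=x_l$ bounds all these pairs. Pairs of stored items lose nothing.

For pairs inside one group, use $\rho(x,y)\le\rho(x,\mathcal O)+\rho(y,\mathcal O)$. Each item has fewer than $\varepsilon k$ partners in its group. So these pairs carry at most a $2\varepsilon$ fraction of the total distance in $\mathcal O$.

Now (4) gives $V\ge\mathrm{OPT}-V-O(\varepsilon)$ in general metrics, and $V\ge\mathrm{OPT}/\sqrt2-O(\varepsilon)$ in Euclidean space. Since $\mathrm{OPT}>1/8$, the lemma follows. ∎

### B.9 Proof of Lemma 9

We use only the following properties of the filter, for any sequence $\sigma$.

1. The set $\mathrm{Cov}(\sigma)$ contains the items of $\sigma$, equals $\mathrm{Cov}(\mathrm{st}(\sigma))$, and grows when $\sigma$ is extended.
2. Appending a sequence that is not contained in $\mathrm{Cov}(\sigma)$ makes the filter store another item.
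3. At most $T$ items are stored.

Condition on the number of items in each leaf. This fixes the merge schedule, and the items occupy the $n$ initial positions in uniformly random order. All packets of one rank are the same deterministic function of their blocks of positions.

**Overflow is rare.** Condition on the set of items below a given merge. Its input packets $\sigma_1,\dots,\sigma_M$ are exchangeable. For $r\le b$,
$$\Pr[\sigma_{b+1}\not\subseteq\mathrm{Cov}(\sigma_1\cdots\sigma_b)]\le\Pr[\sigma_{b+1}\not\subseteq\mathrm{Cov}(\sigma_1\cdots\sigma_{r-1})]=\Pr[\sigma_r\not\subseteq\mathrm{Cov}(\sigma_1\cdots\sigma_{r-1})].$$
By properties 2 and 3, the right-hand sides sum over $r$ to at most $T$. So a group fails to cover a given outside packet with probability at most $T/b$. It always covers its own packets. The expected number of exposed packets is therefore at most $MtT/b=t^2T$. By Markov's inequality, the merge overflows with probability at most $1/t$.

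**Dropped items are covered.** Start at the first packet of the root's sequence $\sigma$, and repeatedly descend to the first input packet. This passes through one *main merge* producing each rank $j\ge1$ that occurs. Let $\Gamma_j^*$ be the first group of that merge. By property 1, $\mathrm{Cov}(\Gamma_j^*)\subseteq\mathrm{Cov}(\sigma)$.

Fix $x\in\mathcal O$. If $x\notin\mathrm{Cov}(\sigma)$, then $x$ was dropped by a merge above its position, producing some rank $j$. One of two events must occur for this $j$.

The first is that this merge overflows. This has probability at most $1/t$.

The second is that all $t$ groups of this merge cover $x$, while $\Gamma_j^*$ does not. This is impossible if the merge is the main one. Otherwise, condition on the position of $x$. The $t-1$ groups of the merge that do not lie above $x$, together with $\Gamma_j^*$, are $t$ exchangeable sequences. The probability that $\Gamma_j^*$ is the only one of them not covering $x$ is at most $1/t$.

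A union bound over $k$ items and at most $\log n$ ranks gives failure probability at most $2k\log n/t\le\varepsilon$. ∎

### B.10 Proof of Theorem 10

**Part (a).** One scale satisfies $4\,\mathrm{OPT}\le\tau<8\,\mathrm{OPT}$. Lemmas 8 and 9 for this scale give the ratios.

If packets of rank $j-1$ have length at most $s$, then packets of rank $j$ have length at most $T+Zs$. So a packet of rank $j$ has length at most $(2Z)^j$. Ranks are at most $L=\log n/\log b\le\sqrt{\log n/\log2Z}$. Each scale therefore uses at most $(L+1)M(2Z)^L$ records per message. Since $\log Z=O_\varepsilon(\log(k\log n))$ and there are $O(\log2\Phi)$ scales, the size bound follows.

**Part (b).** Use the spaces and hidden labels of B.6 with $h=1$. Permute the hidden labels at random, so that each has law $\nu=\frac1k\sum_i\nu_i$. Give them to $k$ uniformly random distinct identifiers as their positions. Draw all other positions independently from $\nu$, and round as before.

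With probability $1-o(1)$, the distances are as follows.

| | Planted pairs | Unplanted pairs |
|---|---|---|
| Normed case | at least $2-O(\varepsilon)$ | at most $1+O(\varepsilon)$ |
| Euclidean case | at least $\sqrt{2\kappa}-O(\varepsilon)$ | at most $\sqrt2+O(\varepsilon)$ |

Take a star with $\ell=k^2/\varepsilon$ leaves. With probability at least $1-\varepsilon-o(1)$, every leaf has at least $n/(2\ell)$ items and the planted items lie in distinct leaves. Condition on such a partition and on the leaves that contain the planted items. Each planted identifier is then independent and uniform within its leaf.

Replace the planted positions by independent draws from $\nu$, one leaf at a time. By Lemma 5, this changes the joint law of the output and the planted identifiers by at most $k\sqrt{2\ell s/n}=o(1)$, where $s=o(n)$ is the message length. After the replacements, the output contains a planted identifier with probability at most $2k\ell/n$.

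So on the original distribution, the output avoids all planted items with probability at least $1-\varepsilon-o(1)$. The instance is independent of the partition, so averaging gives a fixed instance with the stated ratio. ∎
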